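# Optimal Regret for Myopic Exploration in Reinforcement Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A myopic learner fits a Q-function by least squares and explores by adding noise to the greedy actions. Dann, Mansour, Mohri, Sekhari and Sridharan bounded the regret of such a learner with $\varepsilon$-greedy noise. Over $T$ episodes of length $H$, their bound grows as $T^{(H+1)/(H+2)}$ in the worst case. How much better can a myopic learner do, and which noise should it use? We determine the minimax regret over all myopic strategies, for every class of transition dynamics and every $T$, up to a factor $\widetilde O(H^2\sqrt{\ln N})$. Here $N$ is the per-step size of a Bellman complete value class. No Eluder dimension appears. We then give a simple rule, which draws one random threshold per episode and plays uniformly among the actions whose estimated gap is below it. Its regret is $\widetilde O(H^{3/2}\sqrt{CT\ln N})$, where $C$ is a coverage coefficient of the dynamics. For every transition kernel and all large $T$, no myopic strategy that is ignorant of the action labels and also handles contextual bandits can improve on $\sqrt{CT}$ by more than $O(H)$. For families of deterministic dynamics, the optimal exponent of $T$ is always $1/2$, $2/3$ or $1$.

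## 1 Introduction

Many reinforcement learning (RL) systems keep a point estimate of the optimal Q-function and explore by perturbing its greedy policy. Such *myopic* learners need only a regression routine. In contrast, the optimistic algorithms that achieve $\sqrt T$ regret with general function approximation search over a confidence set of value functions, a problem for which no efficient general method is known (Jin et al., 2021; Xie et al., 2023).

Dann et al. (2022) began the analysis of myopic learners with general function approximation. They gave a sufficient condition for success, a large *myopic exploration gap*. When improving a policy takes $k$ exploratory actions, their regret bound for $\varepsilon$-greedy grows as $T^{(k+1)/(k+2)}$ and depends on the Bellman Eluder dimension. Stopping exploration after an initial phase yields the exponent $2/3$. They left open how myopic strategies compare, whether better ones exist, and whether anytime guarantees are possible. We study the general form of these questions:

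> *What is the smallest regret that any myopic exploration strategy can achieve, and does a simple strategy achieve it?*

Our contributions are as follows.

- **A two-sided characterization.** We define the *myopic exploration price* $\Lambda_T$. For every class of dynamics, the optimal myopic regret against worst-case rewards lies between $\Omega(T\Lambda_T/H)$ and $\widetilde O(H\sqrt{\ln N}\,T\Lambda_T)$ (Theorems 1 and 2). The upper bound assumes only Bellman completeness.
- **An optimal rule.** The *random-threshold rule* has anytime $\sqrt T$ regret in every MDP. When tuned, its leading constant is matched by a lower bound for each transition kernel separately (Theorem 3). Every fixed rule that dithers independently at each step, including $\varepsilon$-greedy and softmax, can be forced to have regret $\Omega(T^{1-1/H}/H)$.
- **A classification.** Every family of deterministic dynamics has optimal myopic exponent $1/2$, $2/3$ or $1$. Two coverage coefficients decide which (Corollary 2).
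- **Favorable rewards.** Applying the random threshold to $\varepsilon$-greedy replaces the rate $T^{(k+1)/(k+2)}$ above by $\sqrt T$ for every $k$ (Theorem 4).

## 2 Preliminaries

**Episodic MDP.** An MDP has a finite state space $\mathcal X$, actions $\mathcal A=[A]$ with $A\ge2$, horizon $H$, a fixed initial state $x_1$, and a transition kernel $P=(P_h)$. None of our general bounds depends on $|\mathcal X|$. Rewards are nonnegative and sum to at most $1$ in each episode.

**Policies and regret.** A policy may randomize and may depend on the earlier states and actions of the episode. In particular, a mixture of policies is a policy. We write $V^\pi$ for the expected return, $\pi^\star$ for an optimal policy, and $\Delta(\pi)=V^{\pi^\star}-V^\pi$. The occupancy measures are $\mu_h^\pi(x)$ and $\mu_h^\pi(x,a)$. For a function $\phi$ attached to step $h$, we abbreviate $\mathbb E_\pi[\phi(x_h,a_h)]$ by $\mathbb E_\pi\phi$. A learner that plays $p_1,\dots,p_T$ has regret $\operatorname{Reg}(T)=\sum_t\Delta(p_t)$.

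**Value function class.** The learner has a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued functions with $|\mathcal F_h|\le N$, where $N\ge2$. We set $f_{H+1}=0$. The Bellman operator and residual are
$$(\mathcal T_hf_{h+1})(x,a)=\mathbb E\big[r_h+\max_{a'}f_{h+1}(x_{h+1},a')\mid x,a\big],\qquad \mathcal E_hf=f_h-\mathcal T_hf_{h+1}.$$

**Assumption 1 (Completeness).** $\mathcal T_hf_{h+1}\in\mathcal F_h$ for all $f\in\mathcal F$ and $h\in[H]$. In particular, $Q^\star\in\mathcal F$.

For a failure probability $\delta$, put $\beta=9\ln(HN^2/\delta)$. Finiteness of $\mathcal F$ is used only in the least-squares bound of Lemma 5. Lemma 4 of Dann et al. (2022) is its counterpart for covering numbers.

**Gaps.** A *gap function* is a sequence $g=(g_h)$ of maps $\mathcal X\times\mathcal A\to[0,1]$ with $\min_ag_h(x,a)=0$ for all $h,x$. The *cost* of a policy is $g(\pi)=\sum_h\mathbb E_\pi g_h$. An estimate $f$ has a greedy policy $\pi^f$ and the gap function $g^f_h(x,a)=\max_{a'}f_h(x,a')-f_h(x,a)$.

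## 3 RL with Myopic Exploration

We use the fitted Q-iteration template of Dann et al. (2022), and allow the exploration mapping to change between episodes.

> **Algorithm 1.** For episodes $t=1,2,\dots$:
> 1. For $h=H,\dots,1$, choose $\hat f_{t,h}\in\mathcal F_h$ to minimize $\sum\big(f(x,a)-r-\max_{a'}\hat f_{t,h+1}(x',a')\big)^2$ over $f$. The sum runs over all step-$h$ transitions $(x,a,r,x')$ observed so far.
> 2. Play the policy $p_t=\mathsf{expl}_t(\hat f_t)$ for one episode.

A *myopic strategy* is any sequence of mappings $\mathsf{expl}_t$ from Q-functions to policies. It may be designed with knowledge of $T$, of $N$, and of a class $\mathcal P$ that contains the kernel. It sees the data and the class $\mathcal F$ only through $\hat f_t$. The optimal myopic regret is
$$\operatorname{Reg}^\star_T(\mathcal P,N)=\inf_{(\mathsf{expl}_t)}\ \sup_{P\in\mathcal P,\ \text{rewards},\ \mathcal F}\ \mathbb E\operatorname{Reg}(T),$$
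where $\mathcal F$ satisfies Assumption 1. All our results hold for any way of breaking ties in step 1.

The strategy we propose has one parameter $c\ge1$.

> **Random-threshold exploration.** At the start of episode $t$, draw $Z$ uniformly from $(0,1]$. At each step $h$, play uniformly among the actions with
> $$\hat f_{t,h}(x_h,a)\ \ge\ \max_{a'}\hat f_{t,h}(x_h,a')-\frac{c}{Z\sqrt t}.$$

The same $Z$ is used throughout the episode. The chance that a sequence of unpromising actions is permitted therefore depends only on the largest of their gaps. With independent noise, one would pay a small factor for each of them.

## 4 Myopic Exploration Price

A myopic strategy can go wrong in two ways:

(a) The estimate is correct, and the strategy wastes reward on actions that it knows to be bad.

(b) The estimate misses some reward $\phi$ that would be worth its cost, and the strategy visits it too rarely for the regression to notice.

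Our measure is the larger of these two losses. A *rule* $\rho$ is a map from gap functions to policies.

**Definition 1 (myopic exploration price).** The price of a rule $\rho$ on a kernel $P$ at sample size $n$ is
$$\Lambda_n(\rho,P)=\sup_g\ \max\Big\{\,g(\rho(g)),\ \ \sup_{h,\pi,\phi}\big[\mathbb E_\pi\phi-g(\pi)\big]\Big\}.$$
The inner supremum is over steps $h$, policies $\pi$, and functions $\phi:\mathcal X\times\mathcal A\to[0,1]$ at step $h$ with $\mathbb E_{\rho(g)}\phi^2\le1/n$. The price of a class of kernels is $\Lambda_n(\mathcal P)=\inf_\rho\sup_{P\in\mathcal P}\Lambda_n(\rho,P)$.

The definition involves neither a value class nor a learning process. It is modeled on the constrained Decision-Estimation Coefficient of Foster et al. (2023a), with a gap function in place of a reference model.

## 5 When Is the Myopic Exploration Price Small?

The proofs for this section are in Appendix A.

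### 5.1 Favorable Transition Dynamics

A learner with low regret must gradually stop using bad actions. Random play must therefore continue to cover the state space after actions are removed.

A *restriction* $S$ assigns a nonempty set $S_h(x)\subseteq\mathcal A$ of allowed actions to each step and state. Let $\Pi_S$ be the set of policies that use only allowed actions, and let $\mathsf U_S$ play uniformly among the allowed actions.

**Definition 2 (hereditary coverage).** With the convention $0/0=0$,
$$C(P)=A\cdot\max_S\ \max_{\pi\in\Pi_S,\,h,\,x}\ \frac{\mu_h^\pi(x)}{\mu_h^{\mathsf U_S}(x)}.$$
The *plain coverage* $C_0(P)\le C(P)$ is the same quantity for the restriction that allows every action.

Let $\rho_\eta$ be the rule that draws $Z$ uniformly from $(0,1]$ once per episode and plays uniformly among the actions with $g_h(x,a)\le\eta/Z$. Put $L_\eta=1+\max\{0,\ln(1/\eta)\}$.

**Lemma 1.** For all $P$, $n$ and $\eta>0$,
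$$\Lambda_n(\rho_\eta,P)\le H\eta L_\eta+\frac{C(P)}{4\eta n}.$$

For a converse, we must say what a competing rule knows about $P$. Let $[P]$ consist of

- all kernels obtained from $P$ by permuting the action labels, separately at each step and state; and
- all kernels on $\mathcal X$ whose transitions ignore the action, that is, contextual bandits.

A rule designed for $[P]$ may know everything about $P$ except the names of the actions, and it must also work on contextual bandits. Relabeling preserves $C$ and $C_0$, and both equal $A$ for contextual bandits. Hence $C(P')\le C(P)$ and $C_0(P')\le C_0(P)$ for all $P'\in[P]$.

**Lemma 2.** Let $(S,\pi,h,x)$ attain $C=C(P)$, and put $m=\mu_h^\pi(x)$. Then
$$\Lambda_n([P])\ge\tfrac14\min\big\{\sqrt{C/n},\ (m^2/n)^{1/3},\ m\big\}.$$
Similarly, $\Lambda_n([P])\ge\frac14\min\{\sqrt{C_0(P)/n},\,m_0\}$, where $m_0$ is the corresponding mass for $C_0(P)$. If $P$ is deterministic, then $m=m_0=1$.

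**Examples.** Under $\pi\in\Pi_S$, the probability of a state sequence is at most $\prod_i\max_{a\in S_i(x_i)}P_i(x_{i+1}\mid x_i,a)$. Under $\mathsf U_S$, it is the same product with averages in place of maxima. This comparison gives the first three bounds below.

- Every kernel has $C\le A^H$.
- If the action affects the transition at no more than $k$ steps of any trajectory, then $C\le A^{k+1}$.
- If $P_h(\cdot\mid x,a)\le\delta_PP_h(\cdot\mid x,a')$ for all $h,x,a,a'$, then $C\le A\delta_P^{H-1}$. This is the action variation condition of Dann et al. (2022).
- If every transition gives each state probability at least $\gamma/|\mathcal X|$, then $C\le A|\mathcal X|/\gamma$.

**Example 1 (plain coverage need not be hereditary).** Let $\mathcal X=\mathcal A=\{1,2\}$, $H\ge2$, $x_1=1$ and $x_{h+1}=a_h$. Then $C_0=4$. Forbidding action $1$ in state $2$ leaves a combination lock, so $C=2^H$.

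### 5.2 Independent Noise Is Expensive

Call a rule *memoryless* if it draws each action afresh from a distribution that depends only on $h$ and the vector $g_h(x_h,\cdot)$. Examples are $\varepsilon$-greedy, softmax, and inverse gap weighting applied at each step.

**Lemma 3.** For all $H\ge2$ and $n\ge1$, there is a kernel with two states and two actions on which every memoryless rule has $\Lambda_n(\rho,P)\ge\frac12n^{-1/H}$.

## 6 Theoretical Guarantees

Any rule of small price becomes a low-regret strategy when its temperature is lowered over time. Put $\kappa_1=0$ and
$$\kappa_t=\frac{\sqrt{t/T}}{8H\sqrt{3\beta}}\qquad(2\le t\le T).$$

**Theorem 1 (Regret Upper Bound).** Let $\rho$ be any rule, and run Algorithm 1 with $\mathsf{expl}_t(f)=\rho(\kappa_tg^f)$. Under Assumption 1, with probability at least $1-\delta$,
$$\operatorname{Reg}(T)\le1+48H\sqrt{3\beta}\ T\,\Lambda_T(\rho,P).$$

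Section 6.4 sketches the argument. The upper bounds of this section are proved in Appendix C and the lower bounds in Appendix B.

### 6.1 Lower Bound

To a gap function $g$ we associate the Q-function
$$q^g_h(x,a)=\frac{4(H-h+1)-g_h(x,a)}{6H}.$$
The *average rule* $\bar\rho$ of a myopic strategy maps $g$ to the uniform mixture of $\mathsf{expl}_1(q^g),\dots,\mathsf{expl}_T(q^g)$.

**Theorem 2 (Regret Lower Bound).** There is a universal constant $c_0>0$ with the following property. For every myopic strategy, every kernel $P$ and every $T$, there are rewards and a class $\mathcal F$ satisfying Assumption 1 with $N=2$ for which
$$\mathbb E\operatorname{Reg}(T)\ge\frac{c_0}{H}\,T\,\Lambda_T(\bar\rho,P).$$

The rule $\bar\rho$ does not depend on $P$. Taking $\delta=1/(2T)$ in Theorem 1 therefore gives the characterization.

**Corollary 1.** For every class of kernels $\mathcal P$, every $T$ and every $N\ge2$,
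$$\frac{c_0}{H}\,T\Lambda_T(\mathcal P)\ \le\ \operatorname{Reg}^\star_T(\mathcal P,N)\ \le\ 2+O\big(H\sqrt{\ln(NHT)}\big)\,T\Lambda_T(\mathcal P).$$

Now suppose that a strategy uses one mapping in all episodes, and draws each action from a distribution determined by $h$ and $\hat f_{t,h}(x_h,\cdot)$. Its average rule is memoryless. By Lemma 3 and Theorem 2, its worst-case regret is $\Omega(T^{1-1/H}/H)$, however it is tuned to $T$.

### 6.2 Regret Bound for Random-Threshold RL

**Theorem 3 (Optimality of Random Thresholds).** Let $P$ be any kernel, $C=C(P)$ and $L=\ln(40H\sqrt{\beta T})$.

(a) Under Assumption 1, random-threshold exploration with any $c\ge1$ satisfies, with probability at least $1-\delta$ and for all $T$ simultaneously,
$$\operatorname{Reg}(T)\le1+\Big(6cHL+\frac{288H^2\beta C}{c}\Big)\sqrt T$$
on each kernel in $[P]$. For $c=\sqrt{H\beta C}$, the bound is $O\big(H^{3/2}L\sqrt{C\beta T}\big)$.

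(b) With $m$ as in Lemma 2,
$$\operatorname{Reg}^\star_T([P],2)\ge\frac{c_0}{4H}\min\big\{\sqrt{CT},\ (mT)^{2/3},\ mT\big\}.$$
The minimum equals $\sqrt{CT}$ once $T\ge C^3/m^4$.

Thus one rule, with one scalar parameter, is asymptotically optimal for every class $[P]$ up to $\widetilde O(H^{5/2}\sqrt{\ln N})$. The choice $c=1$ needs no knowledge of the problem or of $T$ and still gives $\widetilde O(\sqrt T)$ regret.

In the worst case, part (a) gives $\widetilde O(H^{3/2}\sqrt{A^HT\ln N})$. No algorithm, myopic or not, can improve the factor $\sqrt{A^HT}$. To see this, use the tree construction of Krishnamurthy et al. (2016), which embeds a bandit with $A^H$ arms. The functions $\frac12+\theta\,\mathbb 1\{(x,a)\text{ lies on the path to arm }\ell\}$ form a complete class with $\ln N\le H\ln A$. The $\Omega(\sqrt{A^HT})$ bound of Auer et al. (2002) then applies for $T\ge A^H$.

Theorem 3 also classifies problems by their rate. Give each kernel a size $|P|\ge HA$, for instance $HA$ or $HA|\mathcal X|$. Call an exponent $\gamma$ *attainable* for a family of kernels if
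$$\operatorname{Reg}^\star_T([P],N)\le\operatorname{poly}(|P|,\ln(NT))\,T^\gamma$$
for all $P$ in the family and all $N,T$.

**Corollary 2 (Three Regimes).** For a nonempty family of deterministic kernels, the least attainable exponent is

- $1/2$, if $C(P)\le\operatorname{poly}(|P|)$;
- $2/3$, if $C_0(P)\le\operatorname{poly}(|P|)$ but $C(P)$ is not polynomially bounded;
- $1$, if $C_0(P)$ is not polynomially bounded.

Example 1 belongs to the middle regime. Random play covers its two states almost perfectly, yet $\operatorname{Reg}^\star_T([P],2)=\Omega(T^{2/3}/H)$ for all $T\le8^H$.

### 6.3 Favorable Rewards

So far we have taken the worst case over rewards. Dann et al. (2022) showed that helpful rewards can compensate for poor coverage, because the noise then only needs to find a better policy nearby. Random thresholds give $\sqrt T$ regret in this situation too.

Let $\nu$ be any exploration mapping. Its *thresholded version* $\nu_\eta(f)$ plays $\pi^f$ with probability $1/2$. Otherwise it draws $Z$, follows $\nu(f)$ until that policy proposes an action with gap above $\eta/Z$, and plays $\pi^f$ from that step on.

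**Theorem 4 (Regret Bound under Local Improvement).** Let Assumption 1 hold, and let $\xi\in(0,1]$ and $W\ge1$. Suppose that every $f\in\mathcal F$ has a policy $\pi'_f$ with
$$V^{\pi'_f}-V^{\pi^f}\ge\xi\,\Delta(\pi^f)\qquad\text{and}\qquad\mathbb P_{\pi'_f}\le W\,\mathbb P_{\nu(f)}\ \text{ on state-action trajectories}.$$
Let $d\ge1$ bound the Bellman Eluder dimension of $\mathcal F$ at scale $1/\sqrt T$ with respect to the policies $\pi^f$, $\pi'_f$ and $\nu_\eta(f)$, over all $f$ and $\eta$. Run Algorithm 1 with the fixed mapping $\nu_\eta$, where $\eta=\sqrt{HdW\beta/T}$. Then, with probability at least $1-\delta$,
$$\operatorname{Reg}(T)=O\Big(\frac{H^{3/2}\ln(2HT)}{\xi}\sqrt{Wd\beta T}\Big).$$

Suppose that $H\ge2$ and that $\pi'_f$ departs from $\pi^f$ at most $k$ times on any trajectory. Taking $\nu$ to be $\varepsilon$-greedy with $\varepsilon=1/H$ gives $W\le4(HA)^k$. The regret is then $\widetilde O(\sqrt T)$, where Theorem 3 of Dann et al. (2022) gives $\widetilde O(T^{(k+1)/(k+2)})$.

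Our dimension is taken over more policies than theirs. It is still $\widetilde O(|\mathcal X|A)$ for tabular MDPs, and the feature dimension up to logarithms for linear MDPs. We also compare trajectory laws, whereas their gap compares only expected squared Bellman errors. Some strengthening of this kind is necessary. On the class $[P]$ of Example 1, their gap is at least $\varepsilon\Delta(\pi^f)/2$ for every $f$, yet no exponent below $2/3$ is attainable.

### 6.4 Proof Sketch of Theorem 1

The exploration policy in episode $\tau$ is tailored to $\hat f_\tau$, but its data must control the errors of all later estimates. Dann et al. (2022) pay an Eluder dimension for this mismatch.

We show instead that the estimated cost of *every* policy is at most a constant multiple of its true suboptimality, plus a small additive term. Good policies are then cheap under all recent estimates, so the definition of the price forces recent episodes to cover them. Least squares is therefore accurate on good policies. On bad policies it may be less accurate, but only in proportion to their suboptimality. This restores the claim for the next estimate. The induction follows the contextual bandit analyses of Agarwal et al. (2014) and Simchi-Levi and Xu (2022).

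## 7 Related Work

Dann et al. (2022) is the closest work. Its lower bound concerns $\varepsilon$-greedy on a constructed family of MDPs, while Theorem 2 applies to every strategy and kernel. Liu and Brunskill (2018) and Laidlaw et al. (2023) give other sufficient conditions for random exploration. Singh et al. (2026) prove $\widetilde O(T^{9/10})$ regret for Q-learning with a smoothed $\varepsilon$-greedy rule. Haußmann et al. (2026) analyze fitted Q-iteration on adaptive data and note that their exploration floor incurs linear regret. We know of no earlier $\sqrt T$ bound for myopic fitted Q-iteration under completeness alone.

For $H=1$, the optimal rate is achieved by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). Krishnamurthy et al. (2023) explore contextual bandits by playing uniformly from an action set at a random level, and our rule is a multi-step form of that idea. The new elements are the sharing of one threshold along a trajectory, hereditary coverage, and the matching lower bounds. Shared noise levels and temporally extended noise are also used in practice (Horgan et al., 2018; Dabney et al., 2021).

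Earlier extensions of inverse gap weighting to MDPs plan in an estimated transition model (Foster et al., 2021; Qian et al., 2024). Foster et al. (2023b) use the Decision-Estimation Coefficient with value estimates, together with optimistic online estimation. Xie et al. (2023) obtain $\sqrt T$ regret under completeness and the weaker condition of coverability, using global optimism. The three regimes of Corollary 2 resemble the classification of partial monitoring games (Bartók et al., 2014).

## 8 Conclusion and Future Work

The slow rates known for myopic exploration come from the form of the noise. One random threshold per episode gives $\sqrt T$ regret, and hereditary coverage determines the leading constant.

Three questions remain. Our upper and lower bounds differ by powers of $H$ and by $\sqrt{\ln N}$. Corollary 1 holds for every $T$, but we have shown the explicit rule to be optimal only for large $T$. Finally, Theorem 4 is a sufficient condition, and a two-sided characterization for structured rewards would complete the picture.

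## A Proofs for Bounds on the Price in Section 5

**Proof of Lemma 1.** Fix $g$, and put $p=\rho_\eta(g)$ and $C=C(P)$. Every action that $p$ plays has gap at most $\min\{1,\eta/Z\}$. Hence
$$g(p)\le H\,\mathbb E\min\{1,\eta/Z\}\le H\eta L_\eta.\tag{1}$$

Now fix $h$, $\pi$ and $\phi$ with $\mathbb E_p\phi^2\le1/n$. Let $M=\max_{i\le h}g_i(x_i,a_i)$ and $\bar M=\max\{\eta,M\}$, so that $\mathbb E_\pi\bar M\le\eta+g(\pi)$.

For $b\ge0$, let $S^b$ allow the actions of gap at most $b$. Let $\pi^b\in\Pi_{S^b}$ follow $\pi$ until it proposes a forbidden action, and play allowed actions from then on. By Definition 2,
$$\mathbb P_\pi(x_h=x,\,a_h=a,\,M\le b)\le\mu^{\pi^b}_h(x)\,\mathbb 1\{a\in S^b_h(x)\}\le C\,\mu_h^{\mathsf U_{S^b}}(x,a).$$
Multiply by $\phi(x,a)^2$, sum over $(x,a)$, and average over $b=\eta/Z$. Since $\mathbb P(\eta/Z\ge M\mid M)=\eta/\bar M$, we obtain
$$\mathbb E_\pi[\phi^2/\bar M]\le\frac C\eta\,\mathbb E_p\phi^2\le\frac{C}{\eta n}.$$
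The inequality $\phi\le\bar M+\phi^2/(4\bar M)$ now gives $\mathbb E_\pi\phi-g(\pi)\le\eta+C/(4\eta n)$. Together with (1), this proves the lemma. ∎

**Proof of Lemma 2.** Put $u=\mu_h^{\mathsf U_S}(x)$, so that $C=Am/u$. Fix a rule $\rho$ and let $\Lambda=\sup_{P'\in[P]}\Lambda_n(\rho,P')$. We may assume that $\Lambda<m/2$. Take any $\lambda\in(\Lambda,m/2]$ and put $\theta=\lambda/m\le1/2$. Define
$$g_i(y,a)=\mathbb 1\{a\notin S_i(y)\}\quad(i<h),\qquad g_h(y,a)=\theta\,\mathbb 1\{a\ne1\},\qquad g_i=0\quad(i>h).$$
The policy $p=\rho(g)$ has cost at most $\lambda$ on every kernel in $[P]$.

*Step 1: the policy rarely explores at step $h$.* For a state sequence $\mathbf x=(x_1,\dots,x_h)$, let $p(\cdot\,\|\,\mathbf x)$ be the law of $(a_1,\dots,a_h)$ when the states are forced to follow $\mathbf x$. Forcing the states defines an action-independent kernel, which lies in $[P]$. Therefore
$$p(a_h\ne1\,\|\,\mathbf x)\le\lambda/\theta=m\qquad\text{for every }\mathbf x.$$

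*Step 2: some relabeling hides a state-action pair.* Permute each set $S_i(y)$ with $i<h$ uniformly and independently, and call the resulting kernel $P^\sigma$. Independently, draw $a^*$ uniformly from $\mathcal A\setminus\{1\}$. Under $P^\sigma$, the probability that $p$ uses only allowed actions before step $h$ and then visits $(x,a^*)$ is
$$\sum_{\mathbf x:\,x_h=x}\ \ \sum_{\substack{\mathbf a:\ a_h=a^*\\ a_i\in S_i(x_i)\ \forall i<h}}p(\mathbf a\,\|\,\mathbf x)\prod_{i<h}P^\sigma_i(x_{i+1}\mid x_i,a_i).$$
The factors of each product are independent. The expectation of the product is thus the probability of $\mathbf x$ under $\mathsf U_S$ in $P$, whatever $\mathbf a$ is. By Step 1, the display has expectation at most $um/(A-1)\le2m^2/C$.

For every $\sigma$, the probability of a forbidden action before step $h$ is at most $g(p)\le\lambda$. So for some $\sigma$ and $a^*$, the kernel $P^\sigma$ has
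$$\mu_h^p(x,a^*)\le2m^2/C+\lambda.\tag{2}$$

*Step 3: the hidden pair is worth visiting.* Let $\phi$ equal $2\theta$ at $(x,a^*)$ and zero elsewhere. Consider the policy that follows the relabeled $\pi$ before step $h$, then plays $a^*$ at $x$ and action $1$ at all other states. It collects $2\theta m$ from $\phi$ at cost $\theta m$. The difference is $\lambda>\Lambda$, so $\phi$ must violate the constraint of Definition 1. By (2),
$$\frac1n<\mathbb E_p\phi^2\le\frac{8\lambda^2}{C}+\frac{4\lambda^3}{m^2}.$$
One of the two terms exceeds $1/(2n)$, so $\lambda\ge\frac14\min\{\sqrt{C/n},(m^2/n)^{1/3}\}$. Letting $\lambda\downarrow\Lambda$ proves the first claim.

If $S$ allows every action, the term $\lambda$ is absent from (2), and the same argument gives the claim for $C_0$. If $P$ is deterministic, every state that is reachable within $S$ is reachable with probability one. A maximizer therefore has mass one. ∎

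**Proof of Lemma 3.** The states are *open* and *closed*. The first transition ignores the action and leads to *open* with probability $m=n^{-1/H}$. At later steps, action $2$ keeps an open state open, and all other transitions lead to *closed*.

Let $g_h(\cdot,2)=1/(2(H-1))$ for $h\ge2$, and let all other gaps be zero. A memoryless rule gives a policy $p$ that plays action $2$ at step $h$ with a fixed probability $w_h$. Let $\phi$ be the indicator of (*open*, $2$) at step $H$. The policy $\pi$ that plays action $2$ exactly in open states has $\mathbb E_\pi\phi-g(\pi)=m/2$.

Suppose that the price is below $m/2$. Then $g(p)<m/2$, so the average of $w_2,\dots,w_H$ is below $m$. By the AM-GM inequality,
$$\mathbb E_p\phi^2=m\prod_{h\ge2}w_h\le m^H=1/n.$$
Hence $\phi$ is feasible and the price is at least $m/2$, a contradiction. ∎

## B Proofs of the Regret Lower Bounds

**Proof of Theorem 2.** Write $\Lambda=\Lambda_T(\bar\rho,P)$ and $s=1/(6H)$.

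First suppose that $\Lambda\le46/\sqrt T$. Give Bernoulli rewards at step $H$ only, with mean $\frac12\pm\frac1{4\sqrt T}$ for action $1$ and mean $\frac12$ for the others. The two optimal Q-functions generate a class with $N=2$ that is complete for either sign. The standard two-point bandit argument gives expected regret $\Omega(\sqrt T)$ for one of the signs, which suffices.

Now assume that $\Lambda>46/\sqrt T$. Choose $g$ for which one of the two terms in Definition 1 exceeds $\Lambda/2$. Put $q=q^g$ and $\bar p=\bar\rho(g)$. With the deterministic rewards $r_i=s(4-g_i(x_i,a_i))$, the optimal Q-function is $q$ and $V^\pi=s(4H-g(\pi))$.

*Case 1: $g(\bar p)>\Lambda/2$.* Use these rewards and $\mathcal F=\{q\}$. The estimate is always $q$, and the regret is $sTg(\bar p)>sT\Lambda/2$.

*Case 2: there are $h,\pi,\phi$ with $\mathbb E_{\bar p}\phi^2\le1/T$ and $\mathbb E_\pi\phi-g(\pi)>\Lambda/2$.* Replace $\phi$ by $\max\{\phi,T^{-1/2}\}$. The second inequality is preserved, $\phi$ is positive everywhere, and $\mathbb E_{\bar p}\phi^2\le2/T$.

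*Construction.* Add $2s\zeta$ to the reward at step $h$, where $\zeta\in\{\pm1\}$ is a fresh random sign. Its mean is zero in the model $\mathcal M_0$ and $\phi(x_h,a_h)/2$ in the model $\mathcal M_1$. In both models, rewards are nonnegative and sum to at most $4sH+2s\le1$.

Let $Q^\star$ be the optimal Q-function of $\mathcal M_1$, and set $\mathcal F_i=\{q_i,Q_i^\star\}$. Then $Q_i^\star=q_i$ for $i>h$, and $Q^\star_h=q_h+s\phi$. For $i<h$ we have $\mathcal T_iq_{i+1}=q_i$, and $Q_i^\star>q_i$ everywhere because $\phi\ge T^{-1/2}$. In particular, $\mathcal F$ is complete for $\mathcal M_1$. We run Algorithm 1 with this class in both models.

*When the estimate is $q$.* Let $\phi_t$ and $\zeta_t$ be the values of $\phi(x_h,a_h)$ and $\zeta$ in episode $t$. The regression target at step $h$ is $q_h(x_h,a_h)+2s\zeta_t$. After $t$ episodes, the loss of $q_h$ minus the loss of $Q^\star_h$ is therefore $s^2D_t$, where
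$$D_t=\sum_{\tau\le t}\phi_\tau(4\zeta_\tau-\phi_\tau).$$
If $D_{t-1}<0$, then the data set is nonempty and the algorithm selects $q_h$. At each earlier step $i$, in turn, $q_i$ has zero loss and $Q_i^\star$ has positive loss. Hence $\hat f_t=q$.

*Little information is collected in $\mathcal M_0$.* Let $I_t=\mathbb E_{p_t}\phi^2$, which is determined by the first $t-1$ episodes, and let $I=\sum_{t\le T}I_t$. The episodes with $D_{t-1}<0$ contribute at most $T\,\mathbb E_{\bar p}\phi^2\le2$ to $I$.

For the other episodes, put $X_t=\exp(D_t/16)$. For $z\in[0,1]$,
$$\cosh(z/4)\exp(-z^2/16)\le\exp(-z^2/32)\le1-z^2/64.$$
So in $\mathcal M_0$ we have $\mathbb E[X_t\mid\text{past}]\le X_{t-1}(1-I_t/64)$. Telescoping from $X_0=1$ gives $\mathbb E_0\sum_tX_{t-1}I_t\le64$. Since $X_{t-1}\ge1$ whenever $D_{t-1}\ge0$, we conclude that $\mathbb E_0I\le66$. The event $B=\{I\le132\}$ thus has $\mathbb P_0(B)\ge1/2$.

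*Change of measure.* The KL divergence from a fair sign to a sign of mean $z/2$ is $-\frac12\ln(1-z^2/4)\le z^2/6$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\mathbb E_0I/6\le11$. Data processing gives
$$\mathbb P_0(B)\ln\frac1{\mathbb P_1(B)}\le11+\ln2,$$
so $\mathbb P_1(B)\ge\exp(-24)$.

In $\mathcal M_1$, a policy $p$ has value $s(4H-g(p)+\mathbb E_p\phi)$. Comparison with $\pi$ gives $\Delta(p_t)\ge s(\Lambda/2-\sqrt{I_t})$. On $B$, the Cauchy-Schwarz inequality and $\Lambda>46/\sqrt T$ yield
$$\operatorname{Reg}(T)\ge s\big(T\Lambda/2-\sqrt{132\,T}\big)\ge sT\Lambda/4.$$
Regret is nonnegative outside $B$, so $\mathbb E_1\operatorname{Reg}(T)\ge\exp(-24)\,sT\Lambda/4$. ∎

**Proof of Theorem 3(b).** Combine Theorem 2 with Lemma 2 at $n=T$. ∎

## C Proofs for the Regret Upper Bounds

In the proofs of Theorems 1, 3(a) and 4, we work on the event of Lemma 5. We write $g_t=g^{\hat f_t}$, $\pi_t=\pi^{\hat f_t}$ and
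$$\operatorname{err}_t(\pi)=\sum_h\big|\mathbb E_\pi\mathcal E_h\hat f_t\big|.$$
Applying Lemma 4 to two policies $\pi,\pi'$ and subtracting gives
$$\big|V^{\pi'}-V^\pi-g_t(\pi)+g_t(\pi')\big|\le\operatorname{err}_t(\pi)+\operatorname{err}_t(\pi').\tag{3}$$

**Proof of Theorem 1.** Let $\Lambda=\Lambda_T(\rho,P)$, $z_t=\sqrt{3\beta T/t}\ge1$ and $u_t=H\Lambda z_t$. Note that $\kappa_tz_t=1/(8H)$ for $t\ge2$. We prove by induction that, for $2\le t\le T$,
$$\operatorname{err}_t(\pi)\le2u_t+\tfrac12\Delta(\pi)\qquad\text{for every policy }\pi.\tag{4}$$

First we record a consequence of (4). Taking $\pi'=\pi_t$ in (3) and using $g_t(\pi_t)=0$,
$$g_t(\pi)\le\Delta(\pi)-\Delta(\pi_t)+\operatorname{err}_t(\pi)+\operatorname{err}_t(\pi_t)\le\tfrac32\Delta(\pi)+4u_t.\tag{5}$$

Fix $t\ge2$, and assume (4) for the episodes $2,\dots,t-1$. Fix a step $h$. There are at least $t/3$ integers $\tau$ in $[t/2,t-1]$. By Lemma 5, one of them satisfies $\mathbb E_{p_\tau}(\mathcal E_h\hat f_t)^2\le3\beta/t$.

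The function $\phi=|\mathcal E_h\hat f_t|/z_t$ therefore takes values in $[0,1]$ and has $\mathbb E_{p_\tau}\phi^2\le1/T$. Since $p_\tau=\rho(\kappa_\tau g_\tau)$, Definition 1 gives
$$\mathbb E_\pi|\mathcal E_h\hat f_t|\le z_t\Lambda+z_t\kappa_\tau\,g_\tau(\pi)\qquad\text{for every }\pi.$$
If $\tau=1$, the last term is zero. Otherwise we use $\kappa_\tau\le\kappa_t$, inequality (5) at episode $\tau$, and $u_\tau\le\sqrt2\,u_t$. In both cases the last term is at most $\frac1{8H}\big(\frac32\Delta(\pi)+4\sqrt2\,u_t\big)$. Summing over $h$,
$$\operatorname{err}_t(\pi)\le\Big(1+\frac{1}{\sqrt2}\Big)u_t+\frac3{16}\Delta(\pi).$$
This proves (4).

Finally, apply (3) with $\pi=p_t$ and $\pi'=\pi^\star$. By (4),
$$\Delta(p_t)\le g_t(p_t)+4u_t+\tfrac12\Delta(p_t).$$
The first term of Definition 1 gives $g_t(p_t)\le\Lambda/\kappa_t=8u_t$. Hence $\Delta(p_t)\le24u_t$ for $t\ge2$. The theorem follows from $\Delta(p_1)\le1$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. ∎

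**Proof of Theorem 3(a).** Fix $T$ and put $\eta=c/(8H\sqrt{3\beta T})$. For $t\ge2$ we have $\eta/\kappa_t=c/\sqrt t$, so $\rho_\eta(\kappa_tg_t)$ is the random-threshold policy. For $t=1$, both policies are uniform over all actions, because $c\ge1$.

Since $L_\eta\le L$, Theorem 1 and Lemma 1 give
$$\operatorname{Reg}(T)\le1+48H\sqrt{3\beta}\,\Big(H\eta LT+\frac{C}{4\eta}\Big)=1+\Big(6cHL+\frac{288H^2\beta C}{c}\Big)\sqrt T.$$
Neither the strategy nor the event of Lemma 5 depends on $T$. The bound therefore holds for all $T$ at once. ∎

**Proof of Corollary 2.** Theorem 3(a) attains $1/2$ in the first case, and the exponent $1$ is always attainable.

For the second case, write $C_0=C_0(P)$. Consider the rule that plays uniformly for the whole episode with probability $w=\min\{1,(C_0/n)^{1/3}\}$, and greedily otherwise. Its cost is at most $Hw$. On every kernel in $[P]$, a feasible $\phi$ satisfies
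$$(\mathbb E_\pi\phi)^2\le\mathbb E_\pi\phi^2\le\min\{1,C_0/(wn)\}.$$
So $\Lambda_n([P])\le H(C_0/n)^{1/3}$, and Corollary 1 attains $2/3$.

For the converses, take $N=2$ and recall that $m=m_0=1$ and $\ln C\le H\ln A\le|P|$.

- Letting $T\to\infty$ in Theorem 3(b) excludes every $\gamma<1/2$.
- Suppose that $\gamma<2/3$ is attainable. Theorem 3(b) at $T=\lceil C^3\rceil$ gives $C^{2-3\gamma}\le\operatorname{poly}(|P|)$, so $C$ is polynomially bounded.
- Suppose that $\gamma<1$ is attainable. Theorem 2 and the second part of Lemma 2 at $T=\lceil C_0\rceil$ give $C_0^{1-\gamma}\le\operatorname{poly}(|P|)$, so $C_0$ is polynomially bounded. ∎

**Proof of Theorem 4.** The bound is trivial if $\eta>1$, so assume $\eta\le1$. Note also that $\eta\ge T^{-1/2}$. Write $\pi'_t=\pi'_{\hat f_t}$, $G_t=\eta+g_t(\pi'_t)$ and $\ell=\ln(2HT)$.

*The played and greedy policies.* The policy $p_\tau$ plays $\pi_\tau$ with probability $1/2$. Jensen's inequality and Lemma 5 thus verify the hypothesis of Lemma 6 for both sequences, with $b=2\beta$. Hence
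$$\sum_t\big(\operatorname{err}_t(p_t)+\operatorname{err}_t(\pi_t)\big)=O\big(H\sqrt{d\beta T}+Hd\big).\tag{6}$$

*The improving policies.* Fix an episode $\tau$ and a step $h$. Define $M$ and $\bar M$ as in the proof of Lemma 1, using $g_\tau$. A trajectory prefix of $\nu(\hat f_\tau)$ is left unchanged whenever $\eta/Z\ge M$. Its probability under $p_\tau$ is therefore at least $\eta/(2W\bar M)$ times its probability under $\pi'_\tau$. By the Cauchy-Schwarz inequality, every function $\psi$ at step $h$ satisfies
$$(\mathbb E_{\pi'_\tau}\psi)^2\le\mathbb E_{\pi'_\tau}[\bar M]\ \mathbb E_{\pi'_\tau}[\psi^2/\bar M]\le\frac{2WG_\tau}{\eta}\,\mathbb E_{p_\tau}\psi^2.\tag{7}$$

Partition the episodes into the $O(\ell)$ sets $K_j=\{t:2^j\eta\le G_t<2^{j+1}\eta\}$, $j\ge0$. By (7) and Lemma 5, the subsequence $K_j$ satisfies the hypothesis of Lemma 6 with $b=2^{j+2}W\beta$. That lemma and the AM-GM inequality give
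$$\begin{aligned}\sum_{t\in K_j}\operatorname{err}_t(\pi'_t)&=O\Big(H\sqrt{2^jdW\beta|K_j|}+Hd+H|K_j|/\sqrt T\Big)\\&\le2^j\eta|K_j|+O\Big(H^2dW\beta/\eta+H|K_j|/\sqrt T\Big).\end{aligned}$$
Since $2^j\eta\le\eta+g_t(\pi'_t)$ on $K_j$, summing over $j$ yields
$$\sum_t\big(\operatorname{err}_t(\pi'_t)-g_t(\pi'_t)\big)\le\eta T+O\big(\ell H^2dW\beta/\eta+H\sqrt T\big).\tag{8}$$

*The regret.* The hypothesis on $\pi'_t$ and (3) give
$$\xi\,\Delta(\pi_t)\le\operatorname{err}_t(\pi_t)+\operatorname{err}_t(\pi'_t)-g_t(\pi'_t),$$
$$\Delta(p_t)\le\Delta(\pi_t)+g_t(p_t)+\operatorname{err}_t(p_t)+\operatorname{err}_t(\pi_t).$$
As in (1), $g_t(p_t)\le H\eta L_\eta=O(H\eta\ell)$. Summing over $t$ and using (6) and (8),
$$\operatorname{Reg}(T)=O\Big(\frac{\ell}{\xi}\Big(H\eta T+\frac{H^2dW\beta}{\eta}+H\sqrt{d\beta T}\Big)\Big).$$
Substituting $\eta=\sqrt{HdW\beta/T}$ completes the proof. ∎

## D Supporting Technical Results

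The next two lemmas are standard. We include proofs to fix the constants.

**Lemma 4.** For every $f$ and every policy $\pi$,
$$\max_af_1(x_1,a)-V^\pi=g^f(\pi)+\sum_h\mathbb E_\pi\mathcal E_hf.$$

*Proof.* Let $v_h(x)=\max_af_h(x,a)$. By the definitions of the gap and the residual,
$$v_h(x_h)=g^f_h(x_h,a_h)+(\mathcal E_hf)(x_h,a_h)+\mathbb E[r_h+v_{h+1}(x_{h+1})\mid x_h,a_h].$$
Take expectations under $\pi$ and sum over $h$. ∎

**Lemma 5.** Under Assumption 1, for any strategy, with probability at least $1-\delta$,
$$\sum_{\tau<t}\mathbb E_{p_\tau}(\mathcal E_h\hat f_t)^2\le\beta\qquad\text{for all }t\text{ and }h.$$

*Proof.* Fix $h$, $f_h$ and $f_{h+1}$. In episode $\tau$, let $y=r_h+\max_af_{h+1}(x_{h+1},a)\in[0,2]$ and $\psi=(\mathcal E_hf)(x_h,a_h)\in[-1,1]$. With all functions evaluated at $(x_h,a_h)$, define
$$Y_\tau=(f_h-y)^2-(\mathcal T_hf_{h+1}-y)^2=\psi^2-2\psi\,(y-\mathcal T_hf_{h+1}).$$
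Given the past and $(x_h,a_h)$, Hoeffding's lemma bounds the expectation of $\exp(-Y_\tau/4)$ by $\exp(-\psi^2/8)\le1-\psi^2/9$. Therefore
$$\exp\Big(\sum_{\tau<t}\big[\tfrac19\mathbb E_{p_\tau}(\mathcal E_hf)^2-\tfrac14Y_\tau\big]\Big)$$
is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ its logarithm is at most $\ln(HN^2/\delta)$ for all $t,h,f_h,f_{h+1}$. For $f=\hat f_t$, completeness and the choice of $\hat f_{t,h}$ give $\sum_{\tau<t}Y_\tau\le0$. ∎

Let $\Psi$ be a class of functions and $\mathcal D$ a class of distributions. The *distributional Eluder dimension* of $(\Psi,\mathcal D)$ at scale $\omega$ is the length of the longest sequence $\mu_1,\mu_2,\ldots\in\mathcal D$ with the following property. For some $\omega'\ge\omega$, each index $i$ has a function $\psi\in\Psi$ with $\sum_{j<i}(\mathbb E_{\mu_j}\psi)^2\le\omega'^2$ and $|\mathbb E_{\mu_i}\psi|>\omega'$. The *Bellman Eluder dimension* with respect to a set of policies is the maximum over $h$ of this dimension for $\Psi=\mathcal E_h\mathcal F$ and the step-$h$ occupancy measures of those policies.

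**Lemma 6 (Jin et al., 2021, Lemma 41).** Suppose that the functions in $\Psi$ are bounded by $1$ in absolute value, and that $(\Psi,\mathcal D)$ has dimension at most $d$ at scale $\omega$. Let $\psi_1,\dots,\psi_K\in\Psi$ and $\mu_1,\dots,\mu_K\in\mathcal D$ satisfy $\sum_{j<i}(\mathbb E_{\mu_j}\psi_i)^2\le b$ for all $i$. Then
$$\sum_{i\le K}|\mathbb E_{\mu_i}\psi_i|=O\big(\sqrt{dbK}+d+K\omega\big).$$
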